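# The Quotient Jeffreys' Score Is Exactly a Penalized Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the quotient scores for Bayesian network structure learning (BNSL), which are built from Dirichlet priors with a common hyperparameter $a$. For Jeffreys' prior ($a=1/2$), Suzuki and Kawahara split the minus log score into a penalty and a data term, and showed that the latter approximates $n$ times the empirical conditional entropy. In this paper, we ask whether the data term is itself an entropy. We prove that, at every sample size, it equals the expected Shannon entropy term of the examples under explicit random weights. Such weights exist for all sample sizes if and only if $a\ge 1/2$, so Jeffreys' prior is the boundary case. Consequently, the data term obeys every information inequality, and the entropy-based pruning rules for MDL have exact counterparts for the quotient score. We prove that they prune far more than the existing rule on two classes of data.

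## 1 INTRODUCTION

We consider selecting a Bayesian network from $n$ examples by optimizing a score. For each variable $X$, many parent sets $S$ have to be compared, and branch and bound is used to avoid scoring most of them.

This is easiest for the minimum description length (MDL) criterion, which adds a data-independent penalty to $nH(X|S)$, where $H$ is the empirical entropy. Inequalities for entropy then become pruning rules. (Suzuki, 1996) used nonnegativity; (Tian, 2000) used the fact that conditioning reduces entropy; and (de Campos et al., 2018) bounded the gain from a new parent by that parent's own entropy. Dirichlet scores are products of Gamma functions, and their bounds have required separate arguments (de Campos and Ji, 2011; Suzuki, 2016; Correia et al., 2020).

Our starting point is (Suzuki and Kawahara, 2017), which studies the quotient score based on Jeffreys' prior. Its minus logarithm is also a data-independent penalty plus a data term $F(X|S)$. Their Theorem 2 is the pruning rule that follows from $F(X|S)\ge0$, and their Theorem 4 states that $F(X|S)=nH(X|S)+O(1)$.

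The approximation does not transfer the other two MDL rules. The $O(1)$ term depends on $S$ and can be of order $n$. For example, if every observed state of $S$ contains two examples with different values of $X$, then $nH(X|S)=n\log 2$ while $F(X|S)=(n/2)\log3$.

In this paper, we ask: *is the data term exactly an entropy, and if so, for which priors?* Table 1 gives the answer.

Table 1: The data term of the quotient score with hyperparameter $a$.

| | $a<1/2$ | $a=1/2$ (Jeffreys') | $a>1/2$ |
|---|---|---|---|
| Exactly an expected entropy, for all $n$ | no | yes | yes |
| Within $O(1)$ of $nH(X\mid S)$, for fixed $S$ | no | yes | no |

The closest earlier result concerns $a=1$. There the data term is the log index of a subgroup of permutations, and (Chan and Yeung, 2002) proved that log indices obey the information inequalities. That argument does not cover other values of $a$. Random weights on examples are familiar from the Bayesian bootstrap (Rubin, 1981), and (Elidan, 2011) averaged network scores over bootstrap samples. To our knowledge, the identity with a Dirichlet score and the threshold $1/2$ are new.

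Our contribution is this identity (Theorem 1) and its threshold (Theorem 2), together with the resulting pruning rules (Theorems 3 and 4) and their efficiency (Theorems 5 and 6).

Section 2 fixes notation and recalls the existing bounds. Section 3 gives the main results, Section 4 compares the rules, and Section 5 concludes. The longer proofs are in Appendices A and B.

## 2 BACKGROUND

In this section, we recall the scores, the existing bounds, and information inequalities. Logarithms are natural, and $0\log0=0$.

### 2.1 QUOTIENT AND CONDITIONAL SCORES

A dataframe consists of $n$ examples of a set $V$ of $p$ variables, each with finitely many (at least two) possible values. For $S\subseteq V$, let $s_i$ be the state of $S$ in example $i$, and $c(s)$ the number of examples in state $s$. Let $\sigma(S)$ and $d(S)$ be the numbers of possible and observed states. We fix $X\in V$ with $\alpha$ values, and write $(a)_m=a(a+1)\cdots(a+m-1)$.

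For $a>0$, the quotient score (Suzuki, 2017; called BDq in Silander et al., 2018) is

$$Q_a^n(X|S)=\frac{Q_a^n(S\cup\{X\})}{Q_a^n(S)},\qquad Q_a^n(S)=\frac{\prod_s(a)_{c(s)}}{(a\sigma(S))_n}.$$

We define the *data term* and the *penalty* by

$$F_a(S):=\log\frac{(a)_n}{\prod_s(a)_{c(s)}},\qquad K_a(\sigma):=\log\frac{(a\alpha\sigma)_n}{(a\sigma)_n},$$

and put $F_a(Y|S):=F_a(S\cup\{Y\})-F_a(S)$ for any variable $Y$. Then

$$L_a(S):=-\log Q_a^n(X|S)=F_a(X|S)+K_a(\sigma(S)).\tag{1}$$

We omit the subscript when $a=1/2$.

Stirling's formula gives $\log(a)_m=m\log m-m+(a-\frac12)\log m+O(1)$ for $m\ge1$. Hence, for fixed variables and relative frequencies $c(x,s)/n$ bounded away from zero,

$$\begin{aligned}F_a(X|S)&=nH(X|S)+(\tfrac12-a)(\alpha-1)\sigma(S)\log n+O(1),\\ K_a(\sigma)&=a(\alpha-1)\sigma\log n+O(1).\end{aligned}\tag{2}$$

The conditional score based on Jeffreys' prior is

$$\tilde Q^n(X|S)=\prod_s\frac{\prod_x(1/2)_{c(x,s)}}{(\alpha/2)_{c(s)}}.$$

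### 2.2 BRANCH AND BOUND

A parent set may be discarded if a proper subset scores at least as well. Since $(a)_{j+k}\ge(a)_j(a)_k$, we have $F_a(Y|S)\ge0$. Also, $K_a(\sigma)$ is nondecreasing, because each factor $(i+a\alpha\sigma)/(i+a\sigma)$ is. Thus

$$L_a(T)\ge K_a(\sigma(S))\quad\text{whenever }\sigma(T)\ge\sigma(S).\tag{3}$$

For $a=1/2$, this is the bound of (Suzuki and Kawahara, 2017). If its right side is at least $L_a(S')$ for some $S'\subsetneq S$, then $S$ and its supersets are discarded.

For the conditional score, the bound of (Suzuki, 2016) is $\tilde Q^n(X|T)\le\tilde R(S)$ for $T\supseteq S$, where

$$\tilde R(S):=\prod_{x,s}\frac{(1/2)_{c(x,s)}}{(\alpha/2)_{c(x,s)}}.\tag{4}$$

Since $(i+1/2)/(i+\alpha/2)$ increases with $i$, splitting states cannot increase (4). Hence $\tilde R(T)\le\tilde R(S)$.

We keep the two scores separate. Equation (9) and Theorem 3 of (Suzuki and Kawahara, 2017) assert that the quotient score and bound never exceed the conditional ones, but this fails on their Table 2. There, for $S=\{Y\}$, both quotient quantities equal $3/55$, and both conditional quantities equal $(3/8)^4<3/55$. We use neither assertion.

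### 2.3 INFORMATION INEQUALITIES

An *information inequality* is a linear inequality $\sum_{S\subseteq V}\lambda_S h(S)\ge0$ satisfied by the Shannon entropies $h(S)$ of every distribution of finitely valued variables. Examples are $h(X|T)\le h(X|S)$ for $S\subseteq T$, submodularity, and the non-Shannon inequality of (Zhang and Yeung, 1998).

## 3 ENTROPY REPRESENTATION AND PRUNING RULES

In this section, we represent the data term as an entropy, determine when this is possible, and derive pruning rules.

### 3.1 THE DATA TERM AS AN ENTROPY

We begin with an example. Let $X,Y,Z$ be binary, and let each of the eight triples occur once. Then $e^{nH(X|S)}=256$ for every $S\subseteq\{Y,Z\}$. Table 2 shows that additional parents decrease the data term for $a=1/2$ and $a=1$. For $a=1/4$ they increase it, which is impossible for a conditional entropy.

Table 2: The values of $e^{F_a(X|S)}$ in the example.

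| $a$ | $S=\{\}$ | $S=\{Y\}$ | $S=\{Y,Z\}$ |
|---|---|---|---|
| $1/4$ | 442.4 | 547.6 | 625 |
| $1/2$ | 183.9 | 136.1 | 81 |
| $1$ | 70 | 36 | 16 |

**Definition 1** For weights $w=(w_1,\dots,w_n)\in[0,\infty)^n$, let $|w|=\sum_iw_i$ and $w(s)=\sum_{i:s_i=s}w_i$. The *weighted entropy* of $S$ is

$$\mathcal H_w(S):=|w|\log|w|-\sum_sw(s)\log w(s).$$

For $w\neq0$, this is $|w|$ times the Shannon entropy of $S$ when example $i$ is drawn with probability $w_i/|w|$. Unit weights give $nH(S)$.

For $t>0$, put

$$\kappa_a(t):=\frac{te^{-at}}{1-e^{-t}}=e^{-(a-1/2)t}\,\frac{t/2}{\sinh(t/2)}.$$

When $a\ge1/2$, this function decreases continuously from 1 to 0. We can therefore generate random weights $W$ as follows:

1. Draw $\tau>0$ with $P(\tau>t)=\kappa_a(t)$.
2. Given $\tau$, draw $W_1,\dots,W_n$ independently. Each is the sum of a Poisson($\tau$) number of independent exponential variables with mean $1/\tau$.

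Each weight has mean one, and the construction does not look at the data.

**Theorem 1** Let $a\ge1/2$. For every dataframe and every $S\subseteq V$,

$$F_a(S)=\mathbb E\,[\mathcal H_W(S)].\tag{5}$$

Proof: See Appendix A.

The same weights serve all subsets. Summing (1) over the nodes, we see that the minus log quotient score of any network is a data-independent penalty plus the expected minus log-likelihood of that network, fitted by maximum likelihood to the weighted examples.

The proof also makes the $O(1)$ term of Suzuki and Kawahara explicit.

**Proposition 1** For $a=1/2$,

$$0\le nH(X|S)-F(X|S)\le\frac{\log2}{2}\,\{d(S\cup\{X\})-d(S)\}.$$

Proof: See Appendix A.

### 3.2 THE THRESHOLD AT JEFFREYS' PRIOR

For $a<1/2$, the function $\kappa_a$ exceeds one near zero, and the construction fails. No other construction can replace it.

**Theorem 2** For $a>0$, the following are equivalent:

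(i) $a\ge1/2$;

(ii) for every $n$, there are random nonnegative weights satisfying (5) for all dataframes with $n$ examples and all $S$;

(iii) on every dataframe, $F_a$ satisfies every information inequality;

(iv) on every dataframe, $F_a(X|T)\le F_a(X|S)$ for all $X$ and all $S\subseteq T$.

When they hold, the linear inequalities satisfied by $F_a$ on all dataframes are exactly the information inequalities.

Proof: Theorem 1 gives (i)⇒(ii). Each $\mathcal H_w$ is a nonnegative multiple of an entropy function, so taking expectations gives (ii)⇒(iii). Condition (iv) is a special case of (iii).

For (iv)⇒(i), let $X,Y$ be binary, with each pair occurring $n/4$ times. By (2),

$$F_a(X|\{Y\})-F_a(X|\{\})=(\tfrac12-a)\log n+O(1),$$

which is positive for large $n$ if $a<1/2$.

Finally, take dataframes whose relative frequencies converge to a given distribution. Then $F_a(S)/n\to h(S)$ by Stirling's formula. Thus any linear inequality valid for $F_a$ is valid for $h$. ∎

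For example, every contingency table with cells $c_{jk}$, margins $c_{j+},c_{+k}$, and total $n$ satisfies

$$(a)_n\prod_{j,k}(a)_{c_{jk}}\ \ge\ \prod_j(a)_{c_{j+}}\prod_k(a)_{c_{+k}}\qquad(a\ge1/2),$$

and $1/2$ cannot be lowered.

This has a probabilistic meaning. Permute the examples at random with probability proportional to $a^{\#\text{cycles}}$, which is the Ewens distribution (Ewens, 1972). The total weight of the permutations of $m$ objects is $(a)_m$, so $e^{-F_a(S)}$ is the probability that the columns in $S$ are unchanged. These events are therefore nonnegatively correlated on all dataframes exactly when $a\ge1/2$. Chan and Yeung's argument applies to the uniform case $a=1$.

### 3.3 PRUNING RULES

In this subsection, $U$ is the set of variables still available as parents in a branch of the search. One may always take $U=V\setminus\{X\}$ in parts (a) and (c) below.

**Theorem 3** Let $a\ge1/2$ and $S,T\subseteq U\subseteq V\setminus\{X\}$.

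(a) If $\sigma(T)\ge\sigma(S)$, in particular if $T\supseteq S$, then

$$L_a(T)\ge K_a(\sigma(S))+F_a(X|U).\tag{6}$$

(b) If $T\supseteq S$, and $Y\notin U\cup\{X\}$ takes $\beta$ values, then

$$L_a(T\cup\{Y\})-L_a(T)\ge K_a(\beta\sigma(T))-K_a(\sigma(T))-g,\tag{7}$$

where

$$g:=\min\{F_a(X|S)-F_a(X|U\cup\{Y\}),\ F_a(Y|S)-F_a(Y|U\cup\{X\})\}.$$

(c) If $T\supseteq S$, the conditional score satisfies

$$\tilde Q^n(X|T)\le\tilde R(S)\,e^{-F_{\alpha/2}(X|U)}.\tag{8}$$

Proof: Part (a) follows from (1), Theorem 2(iv), and the monotonicity of $K_a$.

For (b), the definition of the data term gives

$$F_a(X|T)-F_a(X|T\cup\{Y\})=F_a(Y|T)-F_a(Y|T\cup\{X\}).$$

By Theorem 2(iv), the left side is at most the first entry of the minimum, and the right side is at most the second. Now apply (1).

For (c), direct substitution gives $\tilde Q^n(X|T)=\tilde R(T)e^{-F_{\alpha/2}(X|T)}$. Use $\tilde R(T)\le\tilde R(S)$ and Theorem 2(iv) with hyperparameter $\alpha/2$. ∎

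Part (a) is the counterpart of the MDL rule of (Tian, 2000). Part (b) follows the idea of (de Campos et al., 2018): it discards $T\cup\{Y\}$ whenever the right side of (7) is nonnegative, without counting the states of $T$.

For fixed $U$, bounds (6) and (8) need one additional table of counts, with at most $n$ nonzero cells. They are strictly tighter than (3) and (4) unless $U$ determines $X$ in the data, in which case they coincide with them.

For example, repeat the dataframe of Section 3.1 three times, so that $n=24$, and let $a=1/2$. Then $e^{L(\{\})}\approx1.04\times10^8$. For a single parent, (3) gives only $e^{L}\ge25$. Bound (6) with $U=\{Y,Z\}$ gives $e^L\ge25\cdot46.2^4\approx1.14\times10^8$, and discards every nonempty parent set.

The condition on $a$ is necessary for the search to be correct.

**Theorem 4** For every $a<1/2$, there is a dataframe of three binary variables on which pruning by (6) discards the unique optimal parent set.

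Proof: For large $m$, let $n=8m$ and $t=\lfloor\frac12\sqrt{(1-a)m\log m}\rfloor$. Let $(x,y,z)$ occur $m+t$ times if $x=y$, and $m-t$ times otherwise. Then $H(X)=H(X|Z)=\log2$. Expanding the binary entropy at $1/2$ gives

$$nH(X|Y)=nH(X|Y,Z)=n\log2-\frac{4t^2}{m}+o(1)=n\log2-(1-a)\log n+O(1).$$

By (2), the ratio $(L_a(S)-n\log2)/\log n$ tends to $\frac12,\ a,\ 1,\ 1+a$ for $S=\{\},\{Y\},\{Z\},\{Y,Z\}$, respectively. Thus $\{Y\}$ is the unique optimum for large $m$.

For $S=\{Y\}$ and $U=\{Y,Z\}$, the same ratio for the right side of (6) tends to

$$2a-(1-a)+4(\tfrac12-a)=1-a>\tfrac12.$$

Hence $\{Y\}$ is discarded in favor of the empty set. ∎

## 4 EFFICIENCY

In this section, we set $a=1/2$ and compare the new rules with (3). The comparison is analytical; we report no experiments.

### 4.1 DATA WITH REPEATED EXAMPLES

Suppose that we seek the best parent set within $U$, as when the variable order is given. We score the subsets in nondecreasing order of $\sigma$, and stop when the bound for the next subset is at least the best value of $L$ found so far.

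**Theorem 5** Let the examples be independent and identically distributed, and let $X$ be independent of $U\setminus M$ given $M\subseteq U$. With (6), every scored set $S$ satisfies $K(\sigma(S))\le K(\sigma(M))+G$, where $G\ge0$ and

$$\mathbb E[G\mid u_1,\dots,u_n]\le1.35\,(\alpha-1)\,d(U).$$

If the distribution is fixed and strictly positive, then with probability tending to one as $n\to\infty$, the search with (6) scores only sets with $\sigma(S)\le\sigma(M)$, whereas the search with (3) scores all $2^{|U|}$ sets.

Proof: Put $G=F(X|M)-F(X|U)$, which is nonnegative by Theorem 2. The first inequality is immediate if $\sigma(S)\le\sigma(M)$. Any other $S$ comes after $M$, and is scored only if $K(\sigma(S))+F(X|U)<L(M)$, which gives the inequality again.

Let $\hat P$ be the empirical distribution and $D$ the Kullback–Leibler divergence. Since the true $P(x|u)$ depends only on the state of $M$, we have $nH(X|M)\le-\sum_i\log P(x_i|u_i)$. Proposition 1 then gives

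$$G\le\sum_{u:c(u)>0}c(u)\,D\big(\hat P(\cdot|u)\,\|\,P(\cdot|u)\big)+\frac{\log2}{2}(\alpha-1)d(U).$$

Each divergence is at most the $\chi^2$ divergence, whose conditional expectation is at most $(\alpha-1)/c(u)$. This proves the expectation bound.

For a fixed distribution, $G$ is therefore bounded in probability, while $K(\sigma)-K(\sigma(M))\to\infty$ for $\sigma>\sigma(M)$. Under positivity, every $L(S)/n$ converges to a positive constant and every $K(\sigma(S))$ is $O(\log n)$. So (3) eventually prunes nothing. ∎

### 4.2 DATA WITH RARE VARIABLES

Next, suppose that we list all parent sets that score better than their proper subsets.

**Theorem 6** For every $\varepsilon>0$, there is $\delta>0$ with the following property. Let all variables be binary, let $H(X)\le\log2-\varepsilon$, and let each variable other than $X$ equal one in at most $m$ examples, where $1\le m\le\delta n$.

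(a) Rules (3) and (7) together discard every set with at least $\log_2m+5$ variables, using only the counts of single columns.

(b) If also $H(X)\ge\varepsilon$ and $m\le\delta n/\log^2n$, then (3) alone discards no set with at most $\log_2(\delta n/\log n)$ variables.

Proof: See Appendix B.

For fixed $m$, the number of scored sets thus falls from at least $\binom{p-1}{k}$, with $k=\lfloor\log_2(\delta n/\log n)\rfloor$, to a polynomial in $p$ whose degree does not depend on $n$. Part (a) corresponds to Theorem 3 of (de Campos et al., 2018) for MDL. It needs an additional argument here, because the increments of $K$ tend to zero for large parent sets.

## 5 CONCLUDING REMARKS

In this paper, we showed that the quotient score is exactly a penalized expected entropy if and only if $a\ge1/2$. By (2) and Proposition 1, Jeffreys' prior is the only member of this range whose data term also stays within $O(1)$ of $nH(X|S)$. The identity yields tighter bounds for both the quotient and conditional scores.

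Two problems remain. One is to measure the savings on benchmark data, where (6) will help only in branches whose available parents do not determine the child. The other is to find the smallest $a$ for which the information inequalities hold at a given $n$. Theorem 2 shows that this value tends to $1/2$, but we have not determined the rate.

## APPENDIX A: PROOFS OF THEOREM 1 AND PROPOSITION 1

For $x,y\ge0$, let $\eta(x,y)=(x+y)\log(x+y)-x\log x-y\log y$. Since $(1-e^{-ux})/u=\int_0^xe^{-ur}dr$, we have

$$\int_0^\infty(1-e^{-ux})(1-e^{-uy})\frac{du}{u^2}=\int_0^x\!\!\int_0^y\frac{dr'\,dr}{r+r'}=\eta(x,y).\tag{9}$$

Here and below the integrands are nonnegative, so Tonelli's theorem justifies each interchange.

The conditional Laplace transform of a weight is

$$\mathbb E[e^{-uW_i}\mid\tau]=\exp\Big\{\tau\Big(\frac{\tau}{\tau+u}-1\Big)\Big\}=e^{-v},\qquad\text{where }\ \frac1v=\frac1u+\frac1\tau.$$

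As $u$ runs over $(0,\infty)$, $v$ runs over $(0,\tau)$, and $du/u^2=dv/v^2$.

Let $A,B$ be disjoint sets of $j,k\ge1$ examples, with total weights $W_A,W_B$. These are independent given $\tau$, with Laplace transforms $e^{-jv}$ and $e^{-kv}$. By (9),

$$\mathbb E[\eta(W_A,W_B)\mid\tau]=\int_0^\tau(1-e^{-jv})(1-e^{-kv})\frac{dv}{v^2}.$$

Averaging over $\tau$ gives

$$\mathbb E\,\eta(W_A,W_B)=\int_0^\infty(1-e^{-jv})(1-e^{-kv})\,\kappa_a(v)\,\frac{dv}{v^2}.\tag{10}$$

Substitute the definition of $\kappa_a$, and use $(1-e^{-jv})/(1-e^{-v})=\sum_{i=0}^{j-1}e^{-iv}$. Frullani's integral $\int_0^\infty(e^{-bv}-e^{-b'v})\,dv/v=\log(b'/b)$ shows that (10) equals

$$\sum_{i=0}^{j-1}\int_0^\infty\frac{e^{-(a+i)v}-e^{-(a+i+k)v}}{v}\,dv=\sum_{i=0}^{j-1}\log\frac{a+i+k}{a+i}=\log\frac{(a)_{j+k}}{(a)_j(a)_k}=:f_a(j,k).$$

Now let $B_1,\dots,B_d$ be the sets of examples in the observed states of $S$, and let $A_r=B_1\cup\dots\cup B_{r-1}$. Telescoping gives

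$$\mathcal H_W(S)=\sum_{r=2}^d\eta(W_{A_r},W_{B_r}),\qquad F_a(S)=\sum_{r=2}^df_a(|A_r|,|B_r|).$$

Taking expectations term by term proves Theorem 1.

For Proposition 1, equations (9) and (10) give

$$\eta(j,k)-f_{1/2}(j,k)=\int_0^\infty(1-e^{-jv})(1-e^{-kv})\{1-\kappa_{1/2}(v)\}\frac{dv}{v^2}.$$

This difference is nonnegative and increasing in $j$ and $k$. Since $(1/2)_m\sim\sqrt2\,(m/e)^m$, its limit as $j=k\to\infty$ is $(\log2)/2$. Telescoping over the values of $X$ within each state of $S$ expresses $nH(X|S)-F(X|S)$ as a sum of $d(S\cup\{X\})-d(S)$ such differences. ∎

## APPENDIX B: PROOF OF THEOREM 6

We take $\delta$ sufficiently small in terms of $\varepsilon$. Since $1\le m\le\delta n$, this also makes $n$ large. For binary $X$,

$$K(\sigma)=\sum_{i=0}^{n-1}\log\frac{i+\sigma}{i+\sigma/2}.$$

The $i$th term is at least $\log2-i/\sigma$, and for $i\ge1$ it is at most $\sigma/(2i)$. Hence, for $n\ge3$,

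$$n\log2-\frac{n^2}{2\sigma}\le K(\sigma)\le2\sigma\log n.\tag{11}$$

By Proposition 1, each $Y\ne X$ satisfies

$$F(\{Y\})\le nH(Y)\le m\log(en/m).\tag{12}$$

(a) Write the set as $T\cup\{Y\}$ with $Y\notin T$, so that $\sigma:=\sigma(T)\ge16m$.

First suppose that $\sigma\ge n/\varepsilon$. By (11) and Proposition 1,

$$K(2\sigma)\ge n\log2-\varepsilon n/2\ge nH(X)+2\log n\ge L(\{\}),$$

so (3) discards the set.

For $\sigma<n/\varepsilon$, apply (7) with $S=\{\}$ and $U=T$, for which $g\le F(\{Y\})$. By (12), it suffices to show that $\Delta:=K(2\sigma)-K(\sigma)\ge m\log(en/m)$. Since $\log(1+x)\ge8x/9$ on $[0,1/8]$,

$$\Delta=\sum_{i=0}^{n-1}\log\Big(1+\frac{i\sigma}{2(i+\sigma)^2}\Big)\ge\frac49\sum_{i=0}^{n-1}\frac{i\sigma}{(i+\sigma)^2}.$$

If $\sigma\le n/e$, keep only the terms with $i\ge\sigma$ in the last sum, each of which is at least $\sigma/(4i)$. As $\sigma\log(n/\sigma)$ is increasing in this range,

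$$\Delta\ge\frac\sigma9\log\frac n\sigma\ge\frac{16m}{9}\log\frac{n}{16m}\ge m\log\frac{en}{m}$$

for small $\delta$.

If $n/e<\sigma<n/\varepsilon$, then

$$\Delta\ge\frac{2\sigma n(n-1)}{9(n+\sigma)^2}\ge\gamma n$$

for some $\gamma>0$ depending only on $\varepsilon$. For small $\delta$, we have $m\log(en/m)\le n\delta\log(e/\delta)\le\gamma n$, as required.

(b) Let $\sigma(S)\le\delta n/\log n$ and $S'\subseteq S$, so that $|S'|\le\log_2n$. Monotonicity and subadditivity of $F$ (Theorem 2), Proposition 1, and (12) give

$$L(S')\ge F(X|S')\ge F(\{X\})-\sum_{Y\in S'}F(\{Y\})\ge\varepsilon n-1-m\log(en)\log_2n\ge\frac{\varepsilon n}{2}.$$

On the other hand, (11) gives $K(\sigma(S))\le2\delta n<\varepsilon n/2$. Thus (3) applies neither at $S$ nor at any of its subsets. ∎
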